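# One Stable Representation for Every Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A suitable state representation can make off-policy temporal-difference (TD) learning stable for a fixed policy. Control needs a single representation that is stable and accurate for every policy at once. We prove that every Markov decision process has one, at a polynomial cost over the best features chosen with no regard for stability. If the value functions of all policies lie in a $d$-dimensional space, then $\tilde O(d/(1-\gamma))$ orthogonal features make TD(0) converge to the exact value of every policy, and Q-learning to the optimal value. This holds for any fully supported data distribution, whose coverage enters only through a logarithm. If $d$ features only achieve root-mean-square error $\epsilon$, then $O(d\min\{d,1/\epsilon\})$ features give the same stability with mean absolute error $\tilde O(\epsilon)$. Here the hidden factors are polynomial in the horizon and the concentrability coefficient, and do not depend on $d$ or the number of states. We also show that a polynomial loss in accuracy is unavoidable.

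## 1 Introduction

TD(0) and Q-learning can diverge when a linear value function is trained on off-policy data (Baird, 1995; Tsitsiklis & Van Roy, 1996). Most remedies alter the update or reweight the data. Ghosh & Bellemare (2020) proposed to leave both alone and choose the features instead. They showed that an orthogonal basis of a subspace invariant under a policy's transition matrix makes TD(0) stable for that policy. They left open the extension to the many policies met during policy iteration.

This extension decides whether representation learning can stabilize control, and there are reasons to expect it to fail. There are exponentially many deterministic policies. A subspace that contains their values and is invariant under all of them may need one dimension per state, even when they all have the same value. State aggregation is stable for every policy, but gridding $d$ features produces exponentially many cells.

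In this paper, we show that stability for all policies has only a polynomial cost. Our benchmark is the smallest error with which $d$ features can approximate the values of all policies (Bellemare et al., 2019). No linear method with $d$ features can beat it. We construct a polynomially larger representation on which unmodified TD(0) converges for every policy, and matches the benchmark up to factors that involve neither $d$ nor the size of the state space. On the same features, Q-learning and fitted Q-iteration converge, and policy iteration has a corresponding performance guarantee.

The construction has three parts. First, we show that if the value functions are nearly low-dimensional, so are the transitions *into the states where the action matters*. Second, we make the features independent of the action at all other states, which hides the target policy there. The projected dynamics of different policies then differ by a matrix of nearly low rank. Third, we stabilize this entire family with the principal components of multi-step predictions under the behavior policy.

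Like the Schur and Krylov bases, our representations are defined from the true model and the data distribution. We do not study their estimation from samples.

## 2 Background

We work with a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$, rewards $|r|\le1$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. Define
$$(Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s'),\qquad (E_\pi f)(s)=\sum_a\pi(a|s)f(s,a).$$
Then $P^\pi=PE_\pi$, $\Psi^\pi=(I-\gamma P^\pi)^{-1}$ and $Q^\pi=\Psi^\pi r$. The Bellman operators are $\mathcal T^\pi Q=r+\gamma P^\pi Q$ and $\mathcal TQ=r+\gamma P\max_aQ(\cdot,a)$. We write
$$(\operatorname{osc}f)(s)=\max_af(s,a)-\min_af(s,a),$$
and call $g^\pi=\operatorname{osc}Q^\pi$ the *gap* of $\pi$.

### 2.1 Approximate Policy Evaluation and Control

The data distribution $\xi(s,a)=\nu(s)\mu(a|s)$ has full support, and $\mu$ is the behavior policy. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2$ and $L_1$ norms under $\xi$, or under $\nu$ for functions of the state. Distances, adjoints, matrix norms and orthogonal projections $\Pi_U$ refer to these $L_2$ spaces. The return of a policy is $J(\pi)=\nu^\top E_\pi Q^\pi$, with maximum $J^*$.

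The *concentrability coefficient* (cf. Munos, 2003) is the least $C$ such that
$$\nu^\top E_{\pi_0}P^{\pi_1}\cdots P^{\pi_t}\le C\,\xi^\top\qquad\text{for all }t\ge0\text{ and all }\pi_0,\dots,\pi_t. \tag{1}$$
It always satisfies $1\le C\le1/\min\xi$. Our benchmark is the Kolmogorov width of the set of value functions,
$$\epsilon_d=\min_{\dim F\le d}\ \max_\pi\ \operatorname{dist}(Q^\pi,F),\qquad d\ge1.$$
From here on, $O(\cdot)$ hides only absolute constants.

### 2.2 Temporal Difference Methods

A representation is a matrix $\Phi$ with rows $\phi(s,a)^\top$, and $Q_\theta=\Phi\theta$. It is *orthogonal* if its columns are orthonormal under $\xi$. Let $\Pi$ be the projection onto their span. Given independent transitions with $(s,a)\sim\xi$, TD(0) performs
$$\theta_{k+1}=\theta_k+\eta_k\,\phi(s,a)\big(r(s,a)+\gamma Q_{\theta_k}(s',a')-Q_{\theta_k}(s,a)\big),\qquad a'\sim\pi(\cdot|s').$$
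Q-learning maximizes over $a'$ instead. We take $\eta_k\in(0,1]$ with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

For orthogonal $\Phi$, the expected update with step size $\eta$ is
$$Q_{k+1}=(1-\eta)Q_k+\eta\,\Pi\mathcal T^\pi Q_k, \tag{2}$$
with $\mathcal T$ in place of $\mathcal T^\pi$ for Q-learning. The case $\eta=1$ is fitted Q-evaluation or fitted Q-iteration.

### 2.3 Representation Learning

Table 1 lists the main ways of obtaining stability from the features alone.

| Representation | Stable for | Restriction or cost |
|---|---|---|
| Invariant (Schur) | one policy | built from that policy |
| Positive-definite | one policy | excludes some value functions |
| State aggregation | all policies | grid size exponential in $d$ |
| Linear MDP features | all policies | at least $\operatorname{rank}P$ features |
| This paper | all policies | polynomial in $d$ |

*Table 1. Stable representations, where $d$ features suffice to approximate all value functions.*

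**Stable Representations.** The first two rows are due to Ghosh & Bellemare (2020). Pavse et al. (2024) obtain stability from bisimulation-based features, again for one policy. Guarantees for control have relied on averaging (Gordon, 1995; Tsitsiklis & Van Roy, 1996; Wang, 2026), low-rank dynamics (Yang & Wang, 2019), or a condition relating the behavior and greedy policies (Melo et al., 2008). Lee & Lim (2026) treat linear Q-learning as a switching system, a viewpoint we share.

**All-Policy Realizability.** The closest structural result is that of Weisz et al. (2023). They show that a finite-horizon MDP whose value functions are nearly linear becomes a nearly linear MDP once states with small gaps are skipped. Tkachuk et al. (2024) use this for offline learning. We borrow the idea of following a fixed policy at such states, and Lemma B.1 is a discounted analogue of the admissible-realizability lemma of Weisz et al. These works use special algorithms that skip states along trajectories. They also require sup-norm approximation, and their errors grow polynomially with $d$. We use the standard one-step updates and mean-square approximation, and our error has no factor of $d$.

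**Model Reduction.** That truncating along the eigenvectors of a Gramian preserves the stability of one linear system is a classical idea (Pernebo & Silverman, 1982; Prajna, 2003). Schulze & Unger (2018) reduce switched systems whose modes differ by low-rank matrices. Section 3.3 builds on both ideas.

## 3 Stability Analysis Across Policies

We begin with a notion of stability that is strong enough for control.

**Definition 3.1.** An orthogonal representation is **uniformly stable** with rate $\beta<1$ if there is a norm $N$ on $\operatorname{Span}(\Phi)$ such that
$$N(\gamma\Pi P^\pi f)\le\beta N(f)\qquad\text{for all policies }\pi\text{ and all }f\in\operatorname{Span}(\Phi).$$

### 3.1 Learning Dynamics

The consequences of this definition follow from standard arguments. All proofs are in Appendix B.

**Proposition 3.1.** *Let $\Phi$ be uniformly stable with rate $\beta$.*

1. *The operators $\Pi\mathcal T^\pi$ and $\Pi\mathcal T$ have unique fixed points $\hat Q^\pi$ and $\hat Q$. For $\eta\in(0,1]$, the updates (2) converge to them at rate $1-\eta(1-\beta)$. Sampled TD(0) and Q-learning converge to them almost surely.*
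2. *The iterates of (2) stay bounded even if the policy changes arbitrarily at every step.*
3. *Suppose $\|\hat Q^\pi-Q^\pi\|_1\le\Delta$ for all $\pi$. A policy $\hat\pi$ greedy for $\hat Q$ satisfies $J^*-J(\hat\pi)\le2CH\Delta$. Policy iteration, with $\pi_{k+1}$ greedy for $\hat Q^{\pi_k}$, satisfies $J^*-J(\pi_k)\le2H\gamma^k+2CH^2\Delta$.*

### 3.2 Invariant and Positive-Definite Representations

A representation is *invariant* under $\pi$ if $P^\pi$ maps its span into itself. It is *positive-definite* if $\langle f,(I-\gamma P^\pi)f\rangle>0$ for all nonzero $f$ in its span. Neither property can deliver our results.

**Proposition 3.2.** *For $\gamma>8/9$ and every $k$, there are an MDP with $2k$ states and a data distribution with $C=16$ such that all policies have the same value function $Q$, and:*

1. *TD(0) with the single feature $Q$ is unstable for every policy.*
2. *No positive-definite representation expresses $Q$.*
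3. *A representation that expresses $Q$ and is invariant under all policies has at least $2k$ features.*

### 3.3 Gramian Representations

Fix a set $Z\subseteq\mathcal S$ of states where the features may depend on the action. Let $\mathcal X$ be the space of functions that are constant in the action outside $Z$. The orthogonal projection onto $\mathcal X$ is
$$(Mf)(s,a)=\begin{cases}f(s,a),&s\in Z,\\ (E_\mu f)(s),&s\notin Z.\end{cases}$$
Given a subspace $U\subseteq\mathcal X$, consider the operator on $\mathcal X$
$$G=\sum_{t\ge0}\gamma^t\,(MP^\mu)^t\,(\Pi_U+\tau I)\,\big((MP^\mu)^t\big)^*,\qquad \tau=\frac1{6400\,C^3H^6}. \tag{3}$$
Let $W_0$ be the span of its eigenvectors with eigenvalue greater than $\lambda=2\tau CH$.

**Definition 3.2.** The **Gramian representation** of $(Z,U)$ is any orthonormal basis of $W=U\oplus(W_0\cap U^\perp)$.

The space $W_0$ solves an auxiliary task. It consists of the principal components of the discounted $t$-step predictions, under the behavior policy, of the functions in $U$ and of a little isotropic noise. Passing to $W$ rotates it slightly so that it contains $U$.

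Write $D_w$ for multiplication by a function $w$ on states, and $D_Z=D_{\mathbf 1_Z}$. Set
$$L=\lceil6H\ln(5CH)\rceil,\qquad \kappa=\frac1{72\,C^{3/2}H^{5/2}}.$$

**Theorem 3.1.** *Let $F$ be a subspace within distance $\epsilon$ of every $Q^\pi$, and let $U_1$ be a subspace with*
$$\|(I-\Pi_{U_1})\,\gamma PD_Z\|\le3\kappa. \tag{4}$$
*The Gramian representation of $(Z,M(U_1+F))$ has at most $L\dim(U_1+F)$ features. It is uniformly stable with rate $1-\frac1{8H}$, in a norm satisfying $\|f\|\le N(f)\le7CH^{3/2}\|f\|$. For every policy,*
$$\|\hat Q^\pi-Q^\pi\|_1\le\Delta,\qquad \|\hat Q^\pi-Q^\pi\|\le\Delta+\sqrt{2H\Delta}, \tag{5}$$
*where $\Delta=56\,CH^{5/2}\epsilon+CH\max_\pi\|g^\pi\mathbf 1_{Z^c}\|_1$.*

The set $Z$ must therefore be small enough that transitions into it have nearly low rank, and large enough that all gaps outside it are small. We show next that both demands can always be met.

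## 4 Representations with Stability Guarantees for All Policies

### 4.1 Realizable Value Functions

When the value functions span a space of low dimension, stability costs no accuracy.

**Theorem 4.1.** *If $\epsilon_d=0$, there is an orthogonal representation with at most*
$$2d\,\lceil6H\ln(5CH)\rceil$$
*features that is uniformly stable with rate $1-\frac1{8H}$. On it, TD(0) converges to $Q^\pi$ for every $\pi$, and Q-learning and fitted Q-iteration converge to $Q^*$.*

Since $C\le1/\min\xi$, the theorem is informative even when coverage is exponentially poor. The construction is explicit. One evaluates a single random policy, takes $Z$ to be the set where its gap is nonzero, and diagonalizes (3).

### 4.2 Approximately Realizable Value Functions

Our main result makes no structural assumption on the MDP.

**Theorem 4.2.** *For every MDP, every fully supported $\xi$, every $d$, and every $\epsilon\in(0,1]$ with $\epsilon\ge\epsilon_d$, there is an orthogonal representation with*
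$$O\big(d\,\min\{d,1/\epsilon\}\;C^2H^{7/2}\ln(5CH)\big)$$
*features that is uniformly stable with rate $1-\frac1{8H}$ and satisfies (5) for all policies, with*
$$\Delta=O\big(C^{7/2}H^{9/2}\,\epsilon\ln(4H/\epsilon)\big).$$
*In particular, Q-learning converges, and its limiting greedy policy is $2CH\Delta$-optimal.*

Conversely, if some $m$ features give every policy a TD fixed point within distance $\epsilon$ of its value, then $\epsilon_m\le\epsilon$. Up to polynomial changes in dimension and accuracy, a small representation for stable and accurate learning thus exists exactly when a small representation for approximation does.

The difficulty lies in choosing $Z$. Each policy certifies that transitions into its own large-gap states have nearly low rank. The certifying subspace varies with the policy, however, and the remainder is small only on bounded functions. We convert these certificates into operator-norm bounds by Pietsch factorization, in the manner of column selection theorems (Tropp, 2008). A minimax argument then merges them without adding up their errors.

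If the benchmark features also approximate one-step deviations, the certifying subspaces coincide and the bounds improve.

**Proposition 4.1.** *Suppose a $d$-dimensional space is within distance $\epsilon$ of $\mathcal T^{\pi'}Q^\pi$ for all $\pi,\pi'$. Then the conclusions of Theorem 4.2 hold with at most $dL$ features and $\Delta=O(C^{5/2}H^{7/2}\epsilon)$.*

### 4.3 Limits on Accuracy

We do not claim that our exponents are optimal. The error must nevertheless exceed the benchmark by a factor of order $H\sqrt C$ in the worst case, whenever the number of features is bounded independently of the number of states.

**Proposition 4.2.** *Let $\gamma\ge1/2$, $c\ge12$ and $m\ge1$. There are a two-action MDP and a data distribution with $C\le c$ and $\epsilon_2\le2/\sqrt c$ for which the following holds. Every representation with at most $m$ features on which TD(0) has a unique fixed point for each policy satisfies $\max_\pi\|\hat Q^\pi-Q^\pi\|_1\ge H/42$.*

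## 5 Conclusion

We have shown that the choice of representation alone can stabilize off-policy control with linear function approximation. Its cost is polynomial relative to the best features for approximating all value functions, and in the realizable case no accuracy is lost. The mechanism is to ignore the action where it matters little, and to predict a small set of functions far into the future under the behavior policy.

Two questions remain. The set $Z$ in Theorem 4.2 comes from a minimax argument, and we give no efficient way to find it or to learn the features from data. We also do not know whether the factor $\min\{d,1/\epsilon\}$ can be removed.

## A Linear Algebra and Standard Tools

### A.1 Norm Bounds

Taking $\pi_0=\mu$ in (1) gives $\xi^\top P^{\pi_1}\cdots P^{\pi_t}\le C\xi^\top$. Summing over the last action gives $\xi^\top P^{\pi_1}\cdots P^{\pi_t}P\le C\nu^\top$. By Jensen's inequality,
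$$\|P^{\pi_1}\cdots P^{\pi_t}\|\le\sqrt C,\qquad\|P\|\le\sqrt C,\qquad\|E_\pi\|\le\sqrt C.$$
Let $M_\emptyset$ be the projection $M$ for $Z=\emptyset$. Since $E_\pi-E_\mu=E_\pi(I-M_\emptyset)$, we have $\|E_\pi-E_\mu\|\le\sqrt C$.

For each $f$, some deterministic $\pi$ satisfies $\operatorname{osc}f\le2E_\pi|f|$. Hence $\|\operatorname{osc}f\|\le2\sqrt C\|f\|$. We also use the identity
$$Q^{\pi'}-Q^\pi=\gamma\Psi^{\pi'}P(E_{\pi'}-E_\pi)Q^\pi. \tag{6}$$

### A.2 Cited Results

**Distance between subspaces** (Golub & Van Loan, 2013, §2.5). If $\dim U=\dim U'$, then $\|\Pi_U-\Pi_{U'}\|=\|(I-\Pi_{U'})\Pi_U\|$.

**Pietsch factorization** (see Tropp, 2008, Theorem 2.2). Let $R$ map $\mathbb R^{\mathcal S}$ linearly to a Euclidean space, with $\|Rf\|\le\delta\|f\|_\infty$. There is a probability vector $p$ such that $\|Rf\|^2\le2\delta^2\sum_sp(s)f(s)^2$ for all $f$.

**Stochastic approximation** (Borkar & Meyn, 2000). Let $\theta_{k+1}=\theta_k+\eta_k(h(\theta_k)+\omega_{k+1})$, with step sizes as in Section 2.2. Assume that:

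- $h$ is Lipschitz;
- $\omega_{k+1}$ is a martingale difference whose conditional second moment is at most a constant times $1+|\theta_k|^2$;
- $h_\infty(\theta)=\lim_{c\to\infty}h(c\theta)/c$ exists, and $0$ is globally asymptotically stable for $\dot\theta=h_\infty(\theta)$.

If $\dot\theta=h(\theta)$ has a globally asymptotically stable equilibrium, then $\theta_k$ converges to it almost surely.

## B Proofs

### Proof of Proposition 3.1

*Part 1.* Each $\Pi\mathcal T^\pi$ is a $\beta$-contraction in $N$. At each state, $\max_aQ-\max_aQ'$ lies between the minimum and the maximum of $Q-Q'$. It therefore equals $E_\pi(Q-Q')$ for some $\pi$, so $\Pi\mathcal T$ is also a $\beta$-contraction. This gives the fixed points and the rate for (2).

For the sampled updates, let $x$ be the difference between $\Phi\theta$ and the fixed point. The mean flow has the form $\dot x=-x+y$ with $N(y)\le\beta N(x)$. Thus
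$$e^tN(x_t)\le N(x_0)+\beta\int_0^te^uN(x_u)\,du,$$
and Grönwall's inequality gives $N(x_t)\le e^{-(1-\beta)t}N(x_0)$. The field $h_\infty$ is the mean field for $r=0$, to which the same bound applies. The updates are Lipschitz in $\theta$ and there are finitely many transitions, so the result of Borkar and Meyn applies.

*Part 2.* For any policy, $N(Q_{k+1})\le(1-\eta(1-\beta))N(Q_k)+\eta N(\Pi r)$.

*Part 3.* We follow Munos (2003). Let $V^\pi=E_\pi Q^\pi$, $K_\pi=E_\pi P$ and $o^\pi=\operatorname{osc}(\hat Q^\pi-Q^\pi)$. By (1),
$$\nu^\top K_{\pi_1}\cdots K_{\pi_t}\,o^\pi\le2C\Delta\qquad\text{for all }t\ge0\text{ and all policies}. \tag{7}$$
If $\pi'$ is greedy for $\hat Q^\pi$, then $E_{\pi'}Q^\pi\ge\max_aQ^\pi-o^\pi$.

Let $\pi^*$ be optimal. Since $\mathcal T\hat Q=\mathcal T^{\hat\pi}\hat Q$, we have $\hat Q=\hat Q^{\hat\pi}$. Hence
$$V^*-V^{\hat\pi}=(I-\gamma K_{\pi^*})^{-1}(E_{\pi^*}-E_{\hat\pi})Q^{\hat\pi}\le(I-\gamma K_{\pi^*})^{-1}o^{\hat\pi},$$
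and (7) gives the first bound.

For policy iteration, put $\pi=\pi_k$ and $\pi'=\pi_{k+1}$. The same identity gives $V^{\pi'}-V^\pi\ge-(I-\gamma K_{\pi'})^{-1}o^\pi$. Substituting into $V^{\pi'}=E_{\pi'}Q^\pi+\gamma K_{\pi'}(V^{\pi'}-V^\pi)$ yields
$$V^*-V^{\pi'}\le\gamma K_{\pi^*}(V^*-V^\pi)+(I-\gamma K_{\pi'})^{-1}o^\pi.$$
Unroll this recursion and apply (7), using $V^*-V^{\pi_0}\le2H$. ∎

### Proof of Proposition 3.2

We use copies of a variant of the two-state example of Tsitsiklis & Van Roy (1996). The states are $(i,j)$ with $i\le k$ and $j\in\{1,2\}$. Action $a\in\{1,2\}$ leads from $(i,j)$ to $(i,a)$ with reward $(j-\gamma a)/2$. Let $\nu$ be uniform and $\mu(2|s)=7/8$. Each copy always has mass $1/k$, which can be placed on any one of its pairs, so $C=16$.

The function $Q((i,j),a)=j/2$ satisfies every policy's Bellman equation. We have $\|Q\|^2=5/8$ and $\langle Q,P^\pi Q\rangle=\frac34\cdot\frac{15}{16}=\frac98\|Q\|^2$. So $\langle Q,(I-\gamma P^\pi)Q\rangle<0$, which proves the first two claims.

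An invariant space containing $Q$ contains $f=P^\pi Q$, where $f(s,a)=a/2$. If $\pi,\pi'$ differ only at $s$, then $(P^\pi-P^{\pi'})f$ is a nonzero multiple of $P\mathbf 1_{\{s\}}$. These $2k$ vectors have disjoint nonempty supports. ∎

### Proof of Theorem 3.1

**Step 1: The policies differ by nearly low rank.** Let $\tilde\pi$ equal $\pi$ on $Z$ and $\mu$ elsewhere. Then $P^\pi M=P^{\tilde\pi}=P^{\tilde\pi}M$. Define $B_\pi=\gamma MP^{\tilde\pi}$ as an operator on $\mathcal X$. Products satisfy $B_{\pi_1}\cdots B_{\pi_t}=\gamma^tMP^{\tilde\pi_1}\cdots P^{\tilde\pi_t}$, so
$$\|B_{\pi_1}\cdots B_{\pi_t}\|\le\sqrt C\,\gamma^t. \tag{8}$$
Since $W\subseteq\mathcal X$, we have $\Pi=\Pi M$, and $\gamma\Pi P^\pi f=\Pi B_\pi f$ for $f\in W$.

Next, $B_\pi-B_\mu=M\,\gamma PD_Z\,(E_\pi-E_\mu)$. With $U=M(U_1+F)$, every $f$ satisfies $\operatorname{dist}(Mf,U)\le\operatorname{dist}(f,U_1)$. Hence (4) gives
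$$\|(I-\Pi_U)(B_\pi-B_\mu)\|\le3\kappa\sqrt C=\frac1{24\,CH^{5/2}}=:\zeta. \tag{9}$$

**Step 2: The Gramian.** We have $G=\sum_t\gamma^{-t}B_\mu^t(\Pi_U+\tau I)(B_\mu^t)^*$, and $\gamma^L\le e^{-L/H}\le\tau$. The terms containing $\Pi_U$ with $t<L$ have total rank at most $L\dim U$. By (8), the other terms have total norm at most $CH\gamma^L+\tau CH\le\lambda$. Weyl's inequality gives $\dim W_0\le L\dim U$.

Write $\Pi_0=\Pi_{W_0}$ and $|f|_G=\|G^{-1/2}f\|$. The identity $G=\Pi_U+\tau I+\gamma^{-1}B_\mu GB_\mu^*$ implies $B_\mu GB_\mu^*\preceq\gamma G$ and $G^{-1}\preceq(\Pi_U+\tau I)^{-1}$. Therefore
$$|B_\mu f|_G\le\sqrt\gamma\,|f|_G,\qquad |f|_G\le\frac{\|f\|}{\sqrt\tau},\qquad |f|_G\le\|\Pi_Uf\|+\frac{\|(I-\Pi_U)f\|}{\sqrt\tau}. \tag{10}$$
Expanding in eigenvectors of $G$ also gives
$$|\Pi_0f|_G\le|f|_G,\qquad\|(I-\Pi_0)f\|\le\sqrt\lambda\,|f|_G. \tag{11}$$
Apply the last bound of (10) to $(B_\pi-B_\mu)f$, using (8) and (9). This yields
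$$|B_\pi f|_G\le\sqrt\gamma\,|f|_G+b\|f\|,\qquad b=2\sqrt C+\zeta/\sqrt\tau. \tag{12}$$

**Step 3: A common norm.** Following Rota & Strang (1960), let
$$\|f\|_*=\sup_{t\ge0,\ \pi_1,\dots,\pi_t}\gamma^{-t}\|B_{\pi_1}\cdots B_{\pi_t}f\|.$$
Then $\|f\|\le\|f\|_*\le\sqrt C\|f\|$ and $\|B_\pi f\|_*\le\gamma\|f\|_*$. This norm controls changes of policy, while $|\cdot|_G$ controls the projection. We combine them:
$$N(f)=\|f\|_*+c\,|f|_G,\qquad c=4H\sqrt{C\lambda}=4\sqrt2\,CH^{3/2}\sqrt\tau.$$
By (10), $\|f\|\le N(f)\le7CH^{3/2}\|f\|$ on $\mathcal X$. Since $2\sqrt{C\tau}=1/(40CH^3)\le\zeta$, we also have
$$cb\le8\sqrt2\,CH^{3/2}\zeta\le\frac1{2H}.$$
Using (11), (12) and $\sqrt\gamma\le1-\frac1{2H}$, we obtain for all $f\in\mathcal X$
$$\begin{aligned}
N(\Pi_0B_\pi f)&\le\|B_\pi f\|_*+\|(I-\Pi_0)B_\pi f\|_*+c\,|B_\pi f|_G\\
&\le\gamma\|f\|_*+\big(1+\tfrac1{4H}\big)c\,|B_\pi f|_G\\
&\le\big(\gamma+\tfrac5{8H}\big)\|f\|_*+\big(1+\tfrac1{4H}\big)\big(1-\tfrac1{2H}\big)c\,|f|_G\\
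&\le\big(1-\tfrac1{4H}\big)N(f).
\end{aligned}$$

**Step 4: Passing from $W_0$ to $W$.** For $u\in U$, (10) and (11) give $\|(I-\Pi_0)u\|\le\sqrt\lambda\|u\|$. As $\lambda<1$, the space $U'=\Pi_0U$ has the same dimension as $U$. Its orthogonal complement in $W_0$ is $W_0\cap U^\perp$. Hence $\dim W=\dim W_0$, and
$$\|\Pi-\Pi_0\|=\|\Pi_U-\Pi_{U'}\|\le\sqrt\lambda.$$
Since $\|B_\pi f\|\le N(f)$,
$$N\big((\Pi-\Pi_0)B_\pi f\big)\le7CH^{3/2}\sqrt\lambda\,N(f)=\frac{7\sqrt2}{80H}N(f)\le\frac{N(f)}{8H}.$$
Adding this to Step 3 proves uniform stability:
$$N(\Pi B_\pi f)\le\big(1-\tfrac1{8H}\big)N(f)\qquad\text{for all }\pi\text{ and }f\in\mathcal X. \tag{13}$$

**Step 5: Accuracy.** The function $\bar Q=MQ^{\tilde\pi}$ satisfies $\bar Q=Mr+B_\pi\bar Q$, while $\hat Q^\pi=\Pi(Mr+B_\pi\hat Q^\pi)$. So
$$\hat Q^\pi-\bar Q=\Pi B_\pi(\hat Q^\pi-\bar Q)-(I-\Pi)\bar Q.$$
Because $MF\subseteq W$, we have $\|(I-\Pi)\bar Q\|\le\epsilon$. By (13),
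$$\|\hat Q^\pi-\bar Q\|\le8H\,N\big((I-\Pi)\bar Q\big)\le56\,CH^{5/2}\epsilon.$$

Let $\Gamma=\|g^\pi\mathbf 1_{Z^c}\|_1$. Pointwise, $|(E_{\tilde\pi}-E_\pi)Q^\pi|\le g^\pi\mathbf 1_{Z^c}$. Also $\xi^\top\Psi^{\tilde\pi}P\le CH\nu^\top$. Thus (6) gives $\|Q^{\tilde\pi}-Q^\pi\|_1\le\gamma CH\,\Gamma$. The map $M$ does not increase $\|\cdot\|_1$, and $\|MQ^\pi-Q^\pi\|_1\le\Gamma$. Therefore
$$\|\bar Q-Q^\pi\|_1\le(\gamma CH+1)\Gamma\le CH\,\Gamma.$$
Finally, $\|\bar Q-Q^\pi\|_\infty\le2H$, so $\|\bar Q-Q^\pi\|^2\le2H\Delta$. Both bounds in (5) follow from the triangle inequality. ∎

### Proof of Theorem 4.1

We first show that a policy with large gaps has many value functions near its own.

**Lemma B.1.** *Let $b>0$, and let $f\in\mathbb R^{\mathcal S}$ be supported on $\{g^\pi>b\}$ with $\|f\|_\infty\le2b$. There are policies $\pi',\pi''$ with*
$$\gamma\Psi^\pi Pf=8H\,(Q^{\pi'}-Q^{\pi''}).$$

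*Proof.* At each $s$ in the support of $f$, choose an action $a_s$ and a sign $\sigma_s$ such that $\sigma_s\big(Q^\pi(s,a_s)-E_\pi Q^\pi(s)\big)\ge b/2$. Write $f=8H(f'-f'')$, where $f',f''$ vanish off that support and $\sigma_sf'(s),\sigma_sf''(s)\in[0,b/(4H)]$.

Put $Q'=Q^\pi+\gamma\Psi^\pi Pf'$. Then $\|Q'-Q^\pi\|_\infty\le\gamma b/4$, so
$$\sigma_s\big(Q'(s,a_s)-E_\pi Q'(s)\big)\ge\frac b2-\frac{\gamma b}2=\frac b{2H}\ge\sigma_sf'(s)\ge0.$$
Mixing $\pi(\cdot|s)$ with $a_s$ in a suitable proportion therefore gives a policy $\pi'$ with $E_{\pi'}Q'=E_\pi Q'+f'$. For this policy,
$$\mathcal T^{\pi'}Q'=r+\gamma P^\pi Q'+\gamma Pf'=Q',$$
so $Q'=Q^{\pi'}$. Construct $\pi''$ from $f''$ in the same way and subtract. ∎

Now let $F$ be the span of all value functions, so $\dim F\le d$. Let $Z$ be the set of states where some policy has a nonzero gap.

For $s\in Z$, the quantity $\sum_{a,a'}(Q^\pi(s,a)-Q^\pi(s,a'))^2$ is a rational function of $\pi$ that is not identically zero on the policy polytope. It vanishes only on a null set. So almost every policy $\pi^\circ$ has $g^{\pi^\circ}>0$ throughout $Z$.

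By Lemma B.1, the range of $\Psi^{\pi^\circ}PD_Z$ lies in $F$. As $\Psi^{\pi^\circ}$ is invertible, the range $U_1$ of $PD_Z$ has dimension at most $d$. Theorem 3.1 now applies with $\dim(U_1+F)\le2d$ and $\Delta=0$. Hence $\hat Q^\pi=Q^\pi$ for all $\pi$. In particular $\hat Q=Q^{\hat\pi}$, where $\hat\pi$ is greedy for its own value function, so $\hat Q=Q^*$. Proposition 3.1 gives convergence.

By (6), $F=\operatorname{Span}(Q^{\pi^\circ})+\Psi^{\pi^\circ}U_1$. The whole construction can thus be computed from the model and $\pi^\circ$. ∎

### Proof of Theorem 4.2

Call a function $h\ge0$ on $\mathcal S$ *$(d,\delta)$-compressible* if there is a subspace $U_h$ of dimension at most $d$ such that
$$\operatorname{dist}(\gamma Pf,U_h)\le\delta\qquad\text{whenever }|f|\le h\text{ pointwise}.$$
The next lemma selects one set of states for a whole family of such functions.

**Lemma B.2.** *Let $\mathcal G$ be a compact family of $(d,\delta)$-compressible functions. Suppose some $u_0\in\operatorname{conv}\mathcal G$ satisfies $h\le Ku_0$ for all $h\in\mathcal G$. Then there are $Z$ and $U_1$ satisfying (4), with*
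$$\dim U_1\le\frac{4dK\sqrt C}\kappa,\qquad \|h\mathbf 1_{Z^c}\|_1\le\frac{6\delta}\kappa\quad\text{for all }h\in\mathcal G.$$

*Proof.* Put $\Lambda=2dK\sqrt C$, and let $\|\cdot\|_{\rm tr}$ denote the sum of singular values. Define the compact convex set
$$\mathcal K=\big\{w\in[0,1]^{\mathcal S}:\ \gamma PD_w=R_1+R_2\text{ for some }R_1,R_2\text{ with }\|R_1\|_{\rm tr}\le\Lambda,\ \|R_2\|\le\kappa\big\}.$$

*A good set for each mixture.* Fix $u\in\operatorname{conv}\mathcal G$. Write $v=(u+u_0)/2$ as a finite convex combination $\sum_i\alpha_ih_i$ of members of $\mathcal G$. Then $h_i\le2Kv$. With $\Pi_i=\Pi_{U_{h_i}}$, we have $\gamma PD_v=R_1+R_2$, where
$$R_1=\sum_i\alpha_i\Pi_i\,\gamma PD_{h_i},\qquad R_2=\sum_i\alpha_i(I-\Pi_i)\,\gamma PD_{h_i}.$$
Compressibility gives $\|R_2f\|\le\delta\|f\|_\infty$. Let $p$ come from the Pietsch factorization of $R_2$, and define
$$Y=\{s:\ \kappa^2\nu(s)v(s)^2>2\delta^2p(s)\}.$$
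Let $y=1/v$ on $Y$ and $y=0$ elsewhere, so that $\gamma PD_Y=R_1D_y+R_2D_y$.

Each operator $\Pi_i\gamma PD_{h_iy}$ has rank at most $d$ and norm at most $2K\sqrt C$. Hence $\|R_1D_y\|_{\rm tr}\le\Lambda$. Moreover,
$$\|R_2D_yf\|^2\le2\delta^2\sum_{s\in Y}\frac{p(s)f(s)^2}{v(s)^2}\le\kappa^2\|f\|^2.$$
Thus $\mathbf 1_Y\in\mathcal K$. The definition of $Y$ also gives $\|v\mathbf 1_{Y^c}\|^2\le2\delta^2/\kappa^2$. Since $u\le2v$, we get $\langle1-\mathbf 1_Y,u\rangle\le3\delta/\kappa$.

*One set for the whole family.* The function $\langle1-w,u\rangle$ is affine in each argument, on the compact convex sets $\mathcal K$ and $\operatorname{conv}\mathcal G$. By the minimax theorem, a single $w\in\mathcal K$ satisfies $\langle1-w,h\rangle\le3\delta/\kappa$ for all $h\in\mathcal G$.

Let $Z=\{w\ge1/2\}$. Since $\mathbf 1_{Z^c}\le2(1-w)$, we have $\|h\mathbf 1_{Z^c}\|_1\le6\delta/\kappa$.

Also $D_Z=D_wD_z$ for a function $0\le z\le2$. So $\gamma PD_Z=R_1'+R_2'$ with $\|R_1'\|_{\rm tr}\le2\Lambda$ and $\|R_2'\|\le2\kappa$. Let $U_1$ be spanned by the left singular vectors of $R_1'$ whose singular values exceed $\kappa$. Then $\dim U_1\le2\Lambda/\kappa$, and (4) holds. ∎

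To prove the theorem, fix $F$ of dimension at most $d$ within distance $\epsilon$ of every $Q^\pi$. Set
$$\ell=\lceil\log_2(2H/\epsilon)\rceil,\qquad\delta=35\,CH\ell\epsilon,\qquad\bar g^\pi=\operatorname{osc}(\Pi_FQ^\pi).$$
By Appendix A.1, $\|\bar g^\pi-g^\pi\|\le2\sqrt C\epsilon$.

**Step 1: Both $g^\pi$ and $\bar g^\pi$ are $(d,\delta)$-compressible.** We use the subspace $U_\pi=(I-\gamma P^\pi)F$.

Let $|f|\le g^\pi$. Since $g^\pi\le2H$, we can split $f$ into a piece on $\{g^\pi\le\epsilon\}$ and pieces $f_j$ on $\{2^j\epsilon<g^\pi\le2^{j+1}\epsilon\}$ for $0\le j<\ell$. The image of the first piece under $\gamma P$ has norm at most $\epsilon$. For the others, Lemma B.1 gives $\operatorname{dist}(\gamma\Psi^\pi Pf_j,F)\le16H\epsilon$. Apply $I-\gamma P^\pi$, whose norm is at most $2\sqrt C$, and sum over $j$:
$$\operatorname{dist}(\gamma Pf,U_\pi)\le32\sqrt C\,H\ell\epsilon+\epsilon.$$

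If instead $|f|\le\bar g^\pi$, clip $f$ to $[-g^\pi,g^\pi]$. This changes $f$ by at most $2\sqrt C\epsilon$ in norm, and $\gamma Pf$ by at most $2C\epsilon$. In both cases the distance is at most $\delta$.

**Step 2: Lemma B.2 applies with $K=\min\{d,1/\epsilon\}$.** If $1/\epsilon\le d$, let $\mathcal G$ consist of all $g^\pi$ and the constant function $u_0=2H\epsilon$. This constant is compressible because $2H\epsilon\le\delta$, and every member of $\mathcal G$ is at most $u_0/\epsilon$.

Otherwise, let $\mathcal G$ consist of all $\bar g^\pi$. Among the vectors $\Pi_FQ^\pi$, choose a basis of their span with the largest volume. This is a barycentric spanner (Awerbuch & Kleinberg, 2004): by Cramer's rule, every $\Pi_FQ^\pi$ has coefficients in $[-1,1]$ in this basis. Let $\pi_1,\dots,\pi_d$ be the corresponding policies, padded arbitrarily if there are fewer than $d$. Since $\operatorname{osc}$ is a seminorm at each state, $\bar g^\pi\le\sum_j\bar g^{\pi_j}$. We may therefore take $u_0=\frac1d\sum_j\bar g^{\pi_j}$.

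Both families are compact, because $Q^\pi$ is continuous in $\pi$.

**Step 3: Conclusion.** Lemma B.2 provides $Z$ and $U_1$ satisfying (4), with $\dim U_1\le288\,dKC^2H^{5/2}$ and
$$\max_\pi\|g^\pi\mathbf 1_{Z^c}\|_1\le\frac{6\delta}\kappa+2\sqrt C\epsilon=O\big(C^{5/2}H^{7/2}\ell\epsilon\big).$$
Theorem 3.1 gives the stated dimension, rate and error. Proposition 3.1 gives the claim about Q-learning. ∎

### Proof of Proposition 4.1

Let $F$ be the given space. Taking $\pi'=\pi$ shows that it is within $\epsilon$ of every $Q^\pi$.

If $|f|\le g^\pi$, then $f=(E_{\pi'}-E_{\pi''})Q^\pi$ for some policies $\pi',\pi''$. Hence $\gamma Pf=\mathcal T^{\pi'}Q^\pi-\mathcal T^{\pi''}Q^\pi$ lies within $\delta=2\epsilon$ of $F$.

Repeat the proof of Lemma B.2 with $\mathcal G=\{g^\pi\}$, $v=u$, every $\Pi_i=\Pi_F$, and
$$\mathcal K=\{w\in[0,1]^{\mathcal S}:\ \|(I-\Pi_F)\gamma PD_w\|\le\kappa\}.$$
The function $u_0$ was used only for the trace-norm bound, which is no longer needed. We obtain $Z$ satisfying (4) with $U_1=F$, and $\|g^\pi\mathbf 1_{Z^c}\|_1\le12\epsilon/\kappa$ for all $\pi$. Apply Theorem 3.1 and Proposition 3.1. ∎

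### Proof of Proposition 4.2

**The MDP.** Let $k=2m^2$ and $p=4/c\le1/3$. The actions are $\pm1$. There are three layers of states: $\{o\}$, $\{x_i\}_{i\le k}$ and $\{y_{i,b}\}_{i\le k,\,b=\pm1}$.

- From $o$, both actions lead to a uniformly random $x_i$.
- From $x_i$, action $a$ leads to $y_{i,a}$.
- From $y_{i,b}$, action $a$ earns reward $a$ and leads to $o$.

All other rewards are zero. Let $\xi$ be uniform within each layer, with layer masses $1-2p$, $p$ and $p$.

Starting from $\nu$, a pair in one of the last two layers never has probability above $1/k$, and its mass under $\xi$ is at least $p/(4k)$. A pair at $o$ has mass at least $1/6$. So $C\le4/p=c$.

**The width.** Let $e$ take the values $1,\gamma^2,\gamma$ on the three layers. For every policy, $Q^\pi-r-V^\pi(o)e$ is supported on the middle layer and bounded by $1$. So $\epsilon_2\le\sqrt p=2/\sqrt c$.

**Two policies with the same update.** For $\sigma,\omega\in[-1,1]^k$, consider the policy with mean action $0$ at $o$, $\sigma_i$ at $x_i$, and $b\,\omega_i$ at $y_{i,b}$. Its value at $o$ is
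$$Q^\pi(o,\cdot)=\frac{\gamma^2}{1-\gamma^3}\cdot\frac1k\sum_i\sigma_i\omega_i.$$
The expected TD(0) update depends on the policy only through $\Phi^\top\operatorname{diag}(\xi)P^\pi\Phi$. This matrix has the form $A_0+A_1(\sigma)+A_2(\omega)$, with $A_1,A_2$ linear.

The condition $A_1(\sigma)=0$ consists of at most $m^2$ equations. So a vertex $\sigma$ of the polytope $\{\sigma\in[-1,1]^k:A_1(\sigma)=0\}$ has at least $k-m^2=k/2$ coordinates equal to $\pm1$. Set $\omega=\operatorname{sign}\sigma$.

The policies $(\sigma,\omega)$ and $(-\sigma,\omega)$ have the same expected update, and hence the same fixed point. Their values at $o$ have opposite signs and magnitude at least
$$\frac{\gamma^2}{2(1-\gamma^3)}\ge\frac H{14}.$$
One of the two therefore has error at least $(1-2p)H/14\ge H/42$. ∎
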